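# Efficient Learning of Superpositions With Prior Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—The theory of learning with prior information (w.p.i.), due to Campi and Vidyasagar, places no limit on computation. In this paper it is shown that a prior can make a problem solvable in polynomial time under every input distribution, even though its worst-case version is intractable under a cryptographic assumption. The targets are weighted sums of $k$ binary-valued units, observed without noise to polynomially many bits. Two results are proved. First, if only the weights are random, then every sum of parities is efficiently learnable, as is every sum of the gates of a modular circuit. The input distribution may depend on the target. Sparse polynomials with perturbed coefficients are thus learned in time polynomial in the number of terms, where the previous bound was exponential and required uniform inputs. Second, if the units are drawn independently from a known prior, then efficient learnability of one unit implies efficient learnability of the sum, under every input distribution that does not depend on the target. This holds for every concept class, with no nondegeneracy condition.**

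***Index Terms*—Bayesian learning, computational learning theory, lattice reduction, sparse polynomials, system identification.**

## I. Introduction and Problem Definition

### A. The Starting Point: Learning With Prior Information

Let $X=\{0,1\}^n$. Given a probability $P$ on $X$, put
$$d_P(f,g):=\sum_{x\in X}|f(x)-g(x)|\,P(x).$$
In the model of Campi and Vidyasagar [3], a target $g$ is drawn from a prior $Q$. The learner receives the pairs $(x_i,g(x_i))$, $i=1,\dots,m$, where the $x_i$ are i.i.d. according to $P$. It must return a hypothesis $h$ such that $d_P(g,h)\le\epsilon$ with probability at least $1-\delta$, the probability being taken over the target as well as the data. In the distribution-free (d.f.) version, $P=P(g)$ is unknown and may depend on the target in any way. The map $g\mapsto P(g)$ is called a *kernel*.

It is shown in [3] that a property called dispersability suffices for learning, and that for a fixed $P$ it holds in almost every case of interest. The algorithms given there compare the cells of a partition of the function class. For the motivating example of that paper, a neural network, there are in general exponentially many cells. Moreover, a class of finite Pollard dimension is learnable with no prior at all. For such a class the obstacle is computation, and one would like to know whether a prior can remove it.

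### B. Summary of Known Results on Efficient Learning

Efficient learnability does not pass from single units to weighted sums in the worst case. A parity $\chi_S(x):=(-1)^{\sum_{j\in S}x(j)}$, where $x(j)$ is the $j$th bit of $x$, is learned by Gaussian elimination. On the other hand, every function of $\log_2 n$ of the bits is a combination of at most $n$ parities, and such functions cannot be learned in polynomial time under a subexponential learning-with-errors assumption [20].

A combination of $k$ parities is called a *$k$-sparse polynomial*. In system identification, it is a sparse Volterra model with binary excitation. Kocaoglu *et al.* [12] learn such polynomials from random examples when the coefficients are randomly perturbed and $P$ is uniform. Their running time is polynomial in $n$ and $2^k$, and we know of no bound polynomial in $k$.

For networks with random weights and Lipschitz activations, Daniely, Srebro, and Vardi [6] give an algorithm for any $P$ on the sphere that is chosen before the network. Its running time is polynomial for fixed $\epsilon$, with an exponent that grows as $\epsilon\to0$. The method is approximation by low-degree polynomials, which does not apply to general units. When $P$ may depend on the weights, random networks with a clipped output are hard to learn under an average-case complexity assumption [7].

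Lattice reduction has been used for noise-free regression [8] and for learning one periodic neuron [18]. Closest to our setting is the hidden subset sum problem [16], [5], in which a binary matrix is to be recovered from its product with an unknown vector. The polynomial-time analysis in [5] concerns matrices with independent random entries. Here the matrix consists of the values of the units at inputs from an arbitrary distribution. It need not be identifiable, and the task is to predict at new inputs.

### C. Efficient Learning of Superpositions

A *superposition* is a function
$$g=\sum_{a=1}^k\theta_a\varphi_a,\qquad \varphi_a:X\to\{-1,1\}.\tag{1}$$
The $\varphi_a$ are its *units*. Throughout, the *weights* $\theta_a\in[-1,1]$ are independent of one another and of the units, and have densities bounded by a number $\varrho\ge1$. For example, they may be arbitrary numbers subjected to a small uniform perturbation. The learner knows $k$ and $\varrho$, but not the densities.

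Running time is counted in bit operations. The learner specifies a precision $B$, and for each example it receives the integer $Y_i$ nearest to $2^Bg(x_i)$. Reading these bits is part of the running time.

*Definition 1 (Efficient D.F. Learnability W.P.I.):* A family of priors is *efficiently d.f. learnable w.p.i.* if a randomized algorithm achieves
$$\Pr\{d_{P(g)}(g,h)>\epsilon\}\le\delta\tag{2}$$
for every prior in the family and every kernel, and both the algorithm and the evaluation of $h$ take time polynomial in $1/\epsilon$, $1/\delta$, and the size parameters (here $n,k,\varrho$). □

*Definition 2 (Efficient Oblivious Learnability W.P.I.):* The family is *efficiently obliviously learnable w.p.i.* if the same is true with (2) required only for constant kernels. Thus $P$ is arbitrary and unknown, but is chosen before the target, as in [6]. □

The principal results are the following.

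1) Superpositions of the gates of a modular circuit, and sparse polynomials in particular, are efficiently d.f. learnable w.p.i. (Theorem 1). The units are arbitrary, and only the weights are random.
2) If a samplable prior $\nu$ on concepts is efficiently d.f. learnable w.p.i., then superpositions of $k$ independent draws from $\nu$ are efficiently obliviously learnable w.p.i. (Theorem 2).

Section II recovers from the labels the linear span of the units on the sample. This step uses a known technique. The difficulty lies in passing from the span to a predictor. Section III does so for modular circuits without identifying any unit. Sections IV and V do so for random units, by separating them from one another. Section VI discusses the limits of the results.

## II. What the Labels Reveal

Write $\Phi(x):=(\varphi_1(x),\dots,\varphi_k(x))$, so that $g(x)=\theta\cdot\Phi(x)$. For most $\theta$, every small integer relation among the labels is also a relation among the vectors $\Phi(x_i)$. Such relations can be found as in [16] and [8]. We use the LLL algorithm [14]. Given a basis of an integer lattice of rank $r+1$, it returns in polynomial time a nonzero lattice vector at most $2^{r/2}$ times as long as a shortest one.

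*Procedure 1:* Put $M:=2^{k+1}(k+1)k^k$ and $I:=\emptyset$. For $i=1,\dots,m$, do the following.

1) Apply the LLL algorithm to the lattice of all vectors $(c,\sum_jc_jY_j)$, $c\in\mathbb Z^{I\cup\{i\}}$.
2) If the vector returned has norm at most $M$, record its $c$. Otherwise add $i$ to $I$. □

*Lemma 1:* There is $B_0=O(k^2\log(2k)+\log(\varrho/\delta))$ such that, for $B\ge B_0$, the following holds outside an event of probability at most $\delta$ that depends only on $\theta$. For all units and all inputs, the vectors $\Phi(x_j)$, $j\in I$, form a basis of the span of $\Phi(x_1),\dots,\Phi(x_m)$, and the recorded vectors give the coordinates of each remaining $\Phi(x_i)$ in this basis.

*Proof:* Exclude the event that some nonzero $v\in\mathbb Z^k$ satisfies
$$\|v\|_\infty\le(k+1)M,\qquad |v\cdot\theta|\le2^{-B}(k+2)M.\tag{3}$$
By the density bound and a union bound, its probability is at most $(3(k+1)M)^k\,2\varrho\,2^{-B}(k+2)M$. This is at most $\delta$ for $B\ge B_0$.

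Suppose inductively that the vectors indexed by $I$ are independent, so that $|I|\le k$. If $\Phi(x_i)$ lies in their span, then Cramer's rule and Hadamard's inequality give a nonzero integer relation $\sum_jc_j\Phi(x_j)=0$ with $|c_j|\le k^{k/2}$. For this relation $|\sum_jc_jY_j|\le\|c\|_1$. The lattice therefore contains a nonzero vector of norm at most $2(k+1)k^{k/2}$, and the vector returned has norm at most $M$.

Conversely, suppose that the vector returned has norm at most $M$. Then $v:=\sum_jc_j\Phi(x_j)$ satisfies (3), and so $v=0$. By independence $c_i\ne0$, and $c$ expresses $\Phi(x_i)$ in the current basis. □

In particular, the learner obtains the subspace
$$U:=\operatorname{span}\{(\varphi_a(x_i))_{i=1}^m:\ a=1,\dots,k\}\subseteq\mathbb R^m,$$
since this is the solution space of the recorded relations. The learner does not know which vectors of $U$ are the units.

## III. Distribution-Free Learning of Modular Superpositions

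Fix a constant $d\ge3$.

*Definition 3 (Modular Circuit):* A sequence of functions $c_1,\dots,c_k:X\to\{0,1\}$ is a *modular circuit* if, for each $a$, there are an integer $N_a\ge2$ and a polynomial $q_a$ of degree at most $d$ with integer coefficients such that
$$c_a(x)\equiv q_a(x,c_1(x),\dots,c_{a-1}(x))\pmod{N_a},\qquad\forall x\in X.\tag{4}$$
The superposition (1) is *modular* if $\varphi_a=1-2c_a$ for such a sequence. □

The moduli, the polynomials, and the depth of the circuit are all unknown to the learner.

*Example 1:* With $N_a=2$ and $q_a$ linear in $x$, one obtains all $k$-sparse polynomials, of any degree. With $q_a$ quadratic in $x$, one obtains sums of quadratic phases $(-1)^{q_a(x)}$. □

*Example 2:* A gate may be any Boolean function of $d$ input bits or earlier gates. By Fermat's theorem, it may also test whether an integer combination of arbitrarily many of these is divisible by a prime $p\le d+1$. Different gates may use different primes. □

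Suppose that Procedure 1 has succeeded. Let $\Delta$ be the least common denominator of the coordinates it produces, and define $u_i\in\mathbb Z^I$ by
$$\Delta\,\Phi(x_i)=\sum_{j\in I}u_i(j)\,\Phi(x_j).$$
By Cramer's rule, $\Delta$ divides a nonzero maximal minor of the basis. Hence $\Delta\le k^k$ and $|u_i|\le k^k$, where $|\cdot|$ is the Euclidean norm. It is enough to predict $u_i$ from $x_i$.

The algorithm refines a prediction in rounds. Each round applies the closure algorithm for integer lattices [10] to the monomials of the previous prediction.

*Algorithm 1:* Put $\ell:=\lceil\log_2(4k^2)\rceil$, $T:=k(\ell+1)$, and $p_0\equiv0\in\mathbb Z^I$. For $t=0,\dots,T-1$, do the following.

1) Let $z_t(x)$ be the vector of all monomials of degree at most $d$ in $(x,p_t(x))$, including the constant 1.
2) Let $\Lambda_t$ be the lattice generated by the vectors $(z_t(x_i),u_i)$, $i=1,\dots,m$.
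3) For $x\in X$, consider the fiber $\{u:(z_t(x),u)\in\Lambda_t\}$. Let $p_{t+1}(x)$ be a point of the fiber whose norm is at most $2^k$ times the least possible. If the fiber is empty, or if this point has norm greater than $2^kk^k$, put $p_{t+1}(x):=0$ instead.

Return $h(x):=\Delta^{-1}2^{-B}\sum_{j\in I}p_T(x)(j)\,Y_j$, truncated to $[-k,k]$. □

A nonempty fiber is a coset of a lattice of rank at most $k$. It is computed in polynomial time by means of the Hermite normal form [11]. The point in step 3 is then given by Babai's deterministic algorithm [1], which solves the closest vector problem in rank $r$ within a factor $2^{r/2}$. The fiber over $x_i$ contains $u_i$, so $p_{t+1}(x_i)$ always belongs to that fiber.

For the analysis, introduce the affine functions
$$L_a(u):=\frac12\Big(1-\frac1\Delta\sum_{j\in I}u(j)\varphi_a(x_j)\Big).$$
They are unknown to the learner, and satisfy $L_a(u_i)=c_a(x_i)$. Say that gate $a$ is *correct modulo $N$ at time $t$* if, for every $i$, the number $L_a(p_t(x_i))$ is an integer congruent to $c_a(x_i)$ modulo $N$. Say that it is *exact* if equality holds for every $i$.

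*Lemma 2:* The following statements hold.

1) If gates $1,\dots,a-1$ are exact at time $t$, then gate $a$ is correct modulo $N_a$ at time $t+1$.
2) If gate $a$ is correct modulo $N$ at time $t$, then it is correct modulo $N^2$ at time $t+1$.

*Proof:* Suppose that $\Gamma$ is a rational linear functional such that, for every $j$, the number $\Gamma(z_t(x_j))$ is an integer congruent to $c_a(x_j)$ modulo $N'$. We claim that gate $a$ is then correct modulo $N'$ at time $t+1$.

Fix $i$. There are integers $n_j$ such that
$$(z_t(x_i),p_{t+1}(x_i))=\sum_{j=1}^mn_j\,(z_t(x_j),u_j).$$
The constant monomial shows that $\sum_jn_j=1$. Since $L_a$ is affine, we have, modulo $N'$,
$$L_a(p_{t+1}(x_i))=\sum_jn_jc_a(x_j)\equiv\sum_jn_j\Gamma(z_t(x_j))=\Gamma(z_t(x_i))\equiv c_a(x_i).$$
This proves the claim.

Every rational polynomial of degree at most $d$ in $(x,p_t(x))$ is a linear functional of $z_t(x)$. Statement 1 follows from (4) by applying the claim to $q_a(x,L_1(p_t(x)),\dots,L_{a-1}(p_t(x)))$.

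For Statement 2, apply the claim to $\omega(L_a(p_t(x)))$, where $\omega(w):=3w^2-2w^3$. This is the classical polynomial for lifting idempotents, which is used for modulus amplification in [21]. Since
$$\omega(w)=w^2(3-2w),\qquad 1-\omega(w)=(1-w)^2(1+2w),$$
the congruence $w\equiv c\pmod N$ with $c\in\{0,1\}$ implies $\omega(w)\equiv c\pmod{N^2}$. □

*Theorem 1:* Modular superpositions are efficiently d.f. learnable w.p.i., whatever the prior on the circuit. The running time is polynomial in $n$, $k$, $1/\epsilon$, and $\log(\varrho/\delta)$.

*Proof:* Apply Lemma 1 with $\delta/2$ in place of $\delta$. We first show that the sample is fitted. For all $a,t,i$,
$$|L_a(p_t(x_i))-c_a(x_i)|\le\tfrac12\|p_t(x_i)-u_i\|_1\le k2^kk^k<2^{4k^2}.$$
Hence a gate that is correct modulo some $N\ge2^{4k^2}$ is exact. By Statement 2 of Lemma 2, an exact gate remains exact. If gates $1,\dots,a-1$ are exact at time $t$, then at time $t+1+\ell$ gate $a$ is correct modulo $N_a^{2^\ell}\ge2^{4k^2}$. Thus all gates are exact at time $T$, which means that
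$$\Delta\,\Phi(x)=\sum_{j\in I}p_T(x)(j)\,\Phi(x_j)\tag{5}$$
holds at every sample point $x=x_i$.

Next, we bound the description length of $p_T$. The generators of $\Lambda_t$ have dimension and bit length polynomial in $n$ and $k$. Scan them, keeping only those that do not belong to the lattice generated so far. Each vector kept either raises the rank or divides the covolume by at least two. The covolume of an integer lattice is at least 1, and its logarithm is polynomially bounded here by Hadamard's inequality. So the number of vectors kept is polynomial in $n$ and $k$, independently of $m$. We carry out step 3 using these vectors only. The triple $(p_T,\Delta,(x_j)_{j\in I})$ is then specified by $b=\operatorname{poly}(n,k)$ bits.

Now use the Occam argument [2]. Condition on the circuit and the weights, so that $P(g)$ is fixed. There are at most $2^b$ triples. A triple for which (5) fails on a set of probability greater than $\epsilon/4k$ fits the sample with probability at most $e^{-m\epsilon/4k}$. Take $m:=\lceil(4k/\epsilon)(b+\ln(2/\delta))\rceil$. Then, except with probability $\delta/2$, the computed triple satisfies (5) outside a set of probability at most $\epsilon/4k$.

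Where (5) holds, $|h-g|\le k2^kk^k2^{-B}$, which is at most $\epsilon/2$ for a suitable $B=O(B_0+\log(1/\epsilon))$. Elsewhere $|h-g|\le2k$. Therefore $d_{P(g)}(g,h)\le\epsilon$. □

Under the uniform distribution, the terms of a sparse polynomial can be recovered as well.

*Corollary 1:* Let $g=\sum_a\theta_a\chi_{S_a}$ with arbitrary distinct sets $S_a$, and let $P$ be uniform. Then the sets $S_a$ can be found from random examples, with probability at least $1-\delta$, in time polynomial in $n$, $k$, $\varrho$, and $1/\delta$.

*Proof:* Except with probability $\delta/3$, all $|\theta_a|$ are at least $\tau:=\delta/(6k\varrho)$. Apply Theorem 1 with accuracy $\tau/4$ and confidence parameter $\delta/3$. The Fourier coefficients of $h$ then have modulus at least $3\tau/4$ at the sets $S_a$, and at most $\tau/4$ elsewhere. The algorithm of [13] lists and estimates the large Fourier coefficients of a bounded function in polynomial time, given its values at chosen points. The learner can supply these values for $h$. □

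## IV. Separation of Random Units

Algorithm 1 relies on the congruences (4). For a general concept class, all that is available is a learner for a single unit, and this learner needs the values of that unit. We must therefore take the span $U$ apart.

### A. Mathematical Setting

From now on the units are drawn independently from a probability $\nu$, and the inputs are independent of the target. We make two assumptions.

A1) A circuit for a unit with law $\nu$ can be generated in time polynomial in $n$.

A2) The prior $\nu$ is efficiently d.f. learnable w.p.i. We call the corresponding algorithm the *base learner*, and take its hypotheses to be $\pm1$-valued. On inconsistent data it is stopped at its time bound and returns a constant.

*Example 3:* A2 holds for every $\nu$ supported on an efficiently PAC learnable class. Instances are halfspaces, decision lists, and affine subspaces of $\{0,1\}^n$ of any codimension. A union of finitely many such classes also qualifies, so the units need not be all of one kind. □

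Fix an integer $s\ge\max\{100,n,k+2,\varrho,8/\epsilon,6/\delta\}$. Let $m_0\ge1$ be the number of examples with which the base learner attains misclassification probability at most $s^{-4}$, except with probability $s^{-2}$. Put
$$L:=s^5m_0,\qquad\xi:=s^{-5}L^{-2},\qquad\gamma:=s^{-14},\qquad\eta:=\xi\gamma s^{-6},$$
$$\kappa:=2^{2s^2},\qquad\zeta:=\frac{\eta^2}{4k\kappa},\qquad\lambda:=\zeta^{2k},$$
$$R_2:=3s^5/\eta^2,\qquad R_1:=R_2^4\lceil\ln(2/\lambda)\rceil.$$
The numbers $\kappa,\zeta,\lambda$ have polynomial bit length. All the others, and their reciprocals, are polynomially bounded in $s$. The sample size $m$ will be a fixed polynomial in $s$. By requiring $s$ to exceed a constant, we may assume that $m\le2^s$.

In this section the inputs are fixed, and functions are identified with their vectors of sample values. Products are pointwise, and
$$\langle u,v\rangle:=\frac1m\sum_{i=1}^m u(x_i)v(x_i),$$
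with associated norm $\|\cdot\|$. We write $P_U$ for the orthogonal projection onto $U$, $M_g$ for multiplication by $g$, and $u\otimes u$ for the operator $v\mapsto\langle u,v\rangle u$.

### B. Residuals

The learner draws auxiliary units from $\nu$ and removes whatever they can explain, as in regression on random features [17]. The residual of a hidden unit need not be small. The next lemma shows, however, that it has no preferred direction.

*Lemma 3:* Let $v,v',v_1,v_2,\dots$ be i.i.d. random vectors of norm at most 1, let $V_0$ be a fixed subspace, and let $\alpha>0$. Choose $j$ uniformly from $\{0,\dots,R-1\}$, and let $\Pi$ project onto the orthogonal complement of $V_0+\operatorname{span}(v_1,\dots,v_j)$. Put $\hat v:=\Pi v/(\|\Pi v\|^2+\alpha)^{1/2}$, and define $\hat v'$ likewise. Then
$$E\langle\hat v,\hat v'\rangle^2\le\frac{\ln(1+1/\alpha)}R.$$

*Proof:* For a fixed $j$, denote the projection by $\Pi_j$, and let $v_{j+1}$ play the role of $v'$. Passing from $\Pi_j$ to $\Pi_{j+1}$ removes the component along $\Pi_jv'$. Since $\|\hat v'\|\le1$,
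$$\|\Pi_{j+1}v\|^2+\alpha\le(\|\Pi_jv\|^2+\alpha)\,(1-\langle\hat v,\hat v'\rangle^2).$$
Thus $F_j:=E\ln(\|\Pi_jv\|^2+\alpha)$ satisfies $F_j-F_{j+1}\ge E[\langle\hat v,\hat v'\rangle^2\mid j]$. Sum over $j$, and use $\ln\alpha\le F_j\le\ln(1+\alpha)$. □

The residuals are now separated by an eigenvector computation. This follows the use of fourth-order moments in source separation [4], except that the moments are corrected by a projection built from the prior.

*Procedure 2:*

1) Choose $j_1$ uniformly from $\{0,\dots,R_1-1\}$ and draw $j_1$ auxiliary units from $\nu$. Let $\Pi$ project onto the orthogonal complement of their span. For a unit $\varphi$, define $\sigma(\varphi):=\|\Pi\varphi\|$. Put $e(\varphi):=\Pi\varphi/\sigma(\varphi)$ if $\sigma(\varphi)^2\ge\lambda$, and $e(\varphi):=0$ otherwise. Put $\beta(\varphi):=\varphi\,e(\varphi)$.
2) Choose $j_2$ uniformly from $\{0,\dots,R_2-1\}$ and draw $j_2$ further units. Let $J$ project onto the span of their vectors $\beta$ and the constant 1.
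3) Form $H:=\Pi P_U\Pi$ and
$$A:=M_g^2-2M_gJM_g+3k^2\,\mathrm{Id},\qquad E_j:=H(H+\zeta^{2j+1}\mathrm{Id})^{-1},\quad j=0,\dots,k.$$
4) For each $j$, compute $k$ vectors that include, up to sign and an error $\eta$, every unit eigenvector of $E_jAE_j$ whose eigenvalue is nonzero, simple, and at distance at least $\gamma/2$ from the other eigenvalues. Round all entries to the nearest multiple of $\xi$. Return the list $\mathcal L$ of these vectors and their negatives. □

The matrix $A$ is formed from the observed labels, with $B$ large enough to make its error at most $\eta$ in operator norm. All matrices are then rational, and $E_jAE_j$ has rank at most $k$. The procedure takes polynomial time, and $|\mathcal L|\le2k(k+1)$.

Write $\sigma_a,e_a,\beta_a$ for the quantities attached to the hidden unit $\varphi_a$. Call $a$ *large* if $\sigma_a\ge s^{-2}$.

*Lemma 4:* Except with probability $1/s$, all of the following numbers have modulus at most $\eta$:

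1) $\langle e_a,e_b\varphi_c\varphi_{c'}\rangle$, for $a\notin\{b,c,c'\}$;
2) $\|J(e_a\varphi_c)\|$, for $a\ne c$;
3) $\langle\beta_a,(\mathrm{Id}-J)\beta_b\rangle$, for $a\ne b$.

In particular, taking $c=c'=b$, we have $|\langle e_a,e_b\rangle|\le\eta$ for $a\ne b$.

*Proof:* Apply Lemma 3 to step 1, with $\alpha=\lambda$, and put $C:=E[\hat v\otimes\hat v\mid\Pi]$. The squared Frobenius norm of $C$ equals $E[\langle\hat v,\hat v'\rangle^2\mid\Pi]$. Hence $E\|C\|\le R_2^{-2}$. The vector $e(\varphi)$ is a multiple of $\hat\varphi$ by a factor at most $\sqrt2$. Consequently
$$E\langle e_a,f\rangle^2\le2R_2^{-2}\tag{6}$$
whenever $\|f\|\le1$ and the pair $(\Pi,f)$ is independent of $\varphi_a$.

This bounds the second moments of the numbers in 1). For 2), apply (6) to $f=\varphi_cw$, where $w$ ranges over an orthonormal basis of the range of $J$. There are at most $R_2$ such vectors, so the second moment is at most $2/R_2$. For 3), condition on $\Pi$ and apply Lemma 3 to step 2, with $\alpha=1$. The second moment is at most $(4\ln2)/R_2$.

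There are at most $s^4$ numbers in all, each with second moment at most $3/R_2=\eta^2s^{-5}$. Markov's inequality completes the proof. □

### C. Eigenvalues and Eigenvectors

For $e_a\ne0$, define
$$\mu_a:=\langle e_a^2,g^2\rangle-2\theta_a^2\|J\beta_a\|^2+3k^2,$$
and note that $1\le\mu_a\le4k^2$. These numbers will be the approximate eigenvalues. They are separated because the units are binary and the weights are random.

*Lemma 5:* Except with probability $1/s$, we have $|\mu_a-\mu_b|\ge\gamma$ whenever $a$ is large, $b\ne a$, and $e_b\ne0$.

*Proof:* Condition on the units, on $\Pi$ and $J$, and on all weights other than $\theta_a$. Then $\mu_a-\mu_b$ is a quadratic polynomial in $\theta_a$. Since $\varphi_a^2=1$ and $\|e_a\|=\|e_b\|=1$, the terms $\langle e_a^2,g^2\rangle$ and $\langle e_b^2,g^2\rangle$ have the same coefficient of $\theta_a^2$. The leading coefficient of $\mu_a-\mu_b$ is therefore $-2\|J\beta_a\|^2$. The range of $J$ contains 1, so
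$$\|J\beta_a\|\ge\langle1,\beta_a\rangle=\langle\varphi_a,e_a\rangle=\sigma_a\ge s^{-2}.$$
A quadratic with leading coefficient $c$ has modulus at most $\gamma$ on a set of length at most $2\sqrt{2\gamma/|c|}$. Here this length is at most $2s^{-5}$. Multiply by $\varrho\le s$ and sum over fewer than $s^2$ pairs. □

*Lemma 6:* If the conclusions of Lemmas 1, 4, and 5 hold, then for every large $a$ there is $y\in\mathcal L$ with $\|y-e_a\|\le\xi$.

*Proof:* We first show that some $E_j$ is close to the projection onto the span of the residuals that are not exponentially small. Among the $k+1$ intervals $(\zeta^{2j+2},\zeta^{2j}]$, choose one that contains no $\sigma_b^2$. Put
$$\mathcal S:=\{b:\sigma_b^2>\zeta^{2j}\},\qquad N:=\operatorname{span}\{e_b:b\in\mathcal S\},\qquad D:=\sum_{b\in\mathcal S}e_b\otimes e_b.$$
Every large index lies in $\mathcal S$, and $\|e_b\|=1$ for $b\in\mathcal S$. By Lemma 4, the Gram matrix of these vectors is within $k\eta$ of the identity. They are thus independent, and $\|D-P_N\|\le k\eta$.

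The matrix $(m\langle\varphi_a,\varphi_b\rangle)$ is integral and positive semidefinite. The product of its nonzero eigenvalues is at least 1, and each of them is at most $km$. Since $(km)^k\le\kappa$, it follows that
$$\frac1k\sum_a\varphi_a\otimes\varphi_a\preceq P_U\preceq\kappa\sum_a\varphi_a\otimes\varphi_a.$$
The upper bound gives $\langle v,Hv\rangle\le\kappa k\zeta^{2j+2}$ for unit vectors $v\perp N$. For such $v$, we get $\langle v,E_jv\rangle\le\kappa k\zeta$. The lower bound gives $H\succeq(\zeta^{2j}/2k)P_N$. Since $\mathrm{Id}-E_j=\zeta^{2j+1}(H+\zeta^{2j+1}\mathrm{Id})^{-1}$, we get $\langle v,(\mathrm{Id}-E_j)v\rangle\le2k\zeta$ for unit vectors $v\in N$. As $0\preceq E_j\preceq\mathrm{Id}$, these two bounds yield
$$\|E_j-P_N\|\le\sqrt{\kappa k\zeta}+\sqrt{2k\zeta}\le\eta,\qquad\|E_j-D\|\le s\eta.\tag{7}$$

Next, we show that $A$ is nearly diagonal on $N$. Let $a,b\in\mathcal S$ be distinct, and expand $g^2=\sum_{c,c'}\theta_c\theta_{c'}\varphi_c\varphi_{c'}$. Unless $\{c,c'\}=\{a,b\}$, one of $a,b$ is missing from $\{c,c'\}$, and part 1) of Lemma 4 applies. Thus
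$$|\langle e_a,g^2e_b\rangle-2\theta_a\theta_b\langle\beta_a,\beta_b\rangle|\le k^2\eta.\tag{8}$$
By part 2), $\|J(ge_a)-\theta_aJ\beta_a\|\le k\eta$. Hence, whether or not $a=b$,
$$|\langle J(ge_a),J(ge_b)\rangle-\theta_a\theta_b\langle J\beta_a,J\beta_b\rangle|\le2k^2\eta.\tag{9}$$
By part 3), the main terms of (8) and (9) cancel in $\langle e_a,Ae_b\rangle$ to within $2\eta$. We conclude that
$$|\langle e_a,Ae_b\rangle|\le10k^2\eta\quad(a\ne b),\qquad|\langle e_a,Ae_a\rangle-\mu_a|\le4k^2\eta.\tag{10}$$

Finally, the vectors $e'_b:=D^{-1/2}e_b$, with the inverse taken on $N$, are orthonormal and satisfy $\|e'_b-e_b\|\le k\eta$. Put $A':=\sum_{b\in\mathcal S}\mu_b\,e'_b\otimes e'_b$. Since $\|A\|\le4k^2$, replacing $E_jAE_j$ by $DAD$ costs at most $12s^3\eta$ in norm, by (7). Replacing $DAD$ by $\sum_b\mu_be_b\otimes e_b$ costs at most $10k^4\eta$, by (10). Replacing each $e_b$ by $e'_b$ costs at most $8k^4\eta$. With the label error included, the computed matrix is within $s^5\eta$ of $A'$.

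Let $a$ be large. By Lemma 5, $\mu_a$ is a simple eigenvalue of $A'$ at distance at least $\gamma$ from the others. By Weyl's inequality, the computed matrix has an eigenvalue within $s^5\eta$ of $\mu_a$, and this eigenvalue meets the conditions of step 4. Its unit eigenvector $w$ satisfies $\|(A'-\mu_a\mathrm{Id})w\|\le2s^5\eta$. So the component of $w$ orthogonal to $e'_a$ has norm at most $2s^5\eta/\gamma=2\xi/s$. With the appropriate sign, the listed vector is within $3\xi/s+k\eta+\eta+\xi/2\le\xi$ of $e_a$. □

## V. Learning Superpositions of Arbitrary Learnable Concepts

Lemma 6 gives the residual of a unit, whereas the base learner needs the unit itself. The difference between them lies in
$$V:=(\mathrm{Id}-\Pi)U.$$
This space is known to the learner and has dimension $r\le k$. Choose a rational orthogonal basis $v_1,\dots,v_r$ of $V$ with norms in $[1,2]$. Write each $v_j$ as a combination of the auxiliary units of step 1 of Procedure 2. This extends $v:=(v_1,\dots,v_r)$, and hence every element of $V$, to all of $X$.

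Since $\varphi_a^2=1$, the residual satisfies a quadratic equation whose coefficients are polynomials in $v(x)$. The equation may not be identifiable, so we keep every value that is compatible with all the quadratic relations seen in the data. This is done with a Christoffel function, as in [15]. The values that survive cluster around at most two points, and the base learner is needed only to choose between them.

*Procedure 3:* Given $y=(y_1,\dots,y_m)\in\mathcal L$, do the following.

1) Let $w(x,t):=(1,t,v(x))\otimes(1,t,v(x))$, regarded as a vector of dimension at most $s^2$. Put
$$G:=\{i:|y_i|\le L,\ |v(x_i)|\le L\},\qquad W:=\xi^2\mathrm{Id}+\frac1m\sum_{i\in G}w(x_i,y_i)w(x_i,y_i)^\top.$$
2) For $x\in X$, put
$$Z(x):=\{t\in\xi\mathbb Z\cap[-L,L]:\ w(x,t)^\top W^{-1}w(x,t)\le L^2\}.$$
Let $t_{+1}(x)$ and $t_{-1}(x)$ be its largest and smallest elements, both taken to be 0 if it is empty.
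3) Put $\mathcal A:=\{i:t_{+1}(x_i)-t_{-1}(x_i)>1\}$. Label $i\in\mathcal A$ with $+1$ if $y_i$ is nearer to $t_{+1}(x_i)$ than to $t_{-1}(x_i)$, and with $-1$ otherwise.
4) Run the base learner on $m_0$ independent uniform draws from $\mathcal A$, with these labels. Call its hypothesis $\psi$. If $\mathcal A$ is empty, put $\psi\equiv1$.
5) Return $f_y(x):=t_{\psi(x)}(x)$, truncated to $[-s^2,s^2]$. □

*Lemma 7:* Suppose that $a$ is large and $\|y-e_a\|\le\xi$. Then the following statements hold for all but a fraction $s^{-6}/m_0$ of the indices $i$.

1) If $i\notin\mathcal A$, both $t_{+1}(x_i)$ and $t_{-1}(x_i)$ are within $s^{-2}$ of $e_a(x_i)$.
2) If $i\in\mathcal A$, its label is $\varphi_a(x_i)$, and $t_{\varphi_a(x_i)}(x_i)$ is within $s^{-2}$ of $e_a(x_i)$.

*Proof:* Drop the index $a$. Let $p:=(\mathrm{Id}-\Pi)\varphi/\sigma\in V$, so that $e+p=\varphi/\sigma$. Write $p=\pi\cdot v$. Then $|\pi|\le\|p\|\le s^2$. The vector $c:=(1/\sigma,1,\pi)\otimes(-1/\sigma,1,\pi)$ satisfies $|c|\le3s^4$ and
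$$c\cdot w(x,t)=(t+p(x))^2-\sigma^{-2}.$$
Put $\tau_i:=y_i-e(x_i)$. Then $c\cdot w(x_i,y_i)=\tau_i(2\varphi(x_i)/\sigma+\tau_i)$. For $i\in G$ we have $|\tau_i|\le L+s^2L+s^2$, so the second factor has modulus at most $2s^2L$. It follows that
$$c^\top Wc\le9s^8\xi^2+4s^4L^2\xi^2\le9s^4L^2\xi^2.$$
By the Cauchy–Schwarz inequality, every $t\in Z(x)$ satisfies
$$|(t+p(x))^2-\sigma^{-2}|\le3s^2L^2\xi\le s^{-2}.$$
The two roots $-p(x)\pm1/\sigma$ are at least 2 apart. Hence every $t\in Z(x)$ is within $s^{-2}$ of one of them. At a sample point, $e(x_i)$ is the upper root if $\varphi(x_i)=1$, and the lower root otherwise.

Call $i$ *good* if $i\in G$, $y_i\in Z(x_i)$, and $|\tau_i|\le L\xi$. The sample means of $y_i^2$, $|v(x_i)|^2$, and $\tau_i^2$ are at most $4$, $4k$, and $\xi^2$, respectively. By taking a trace, we also have
$$\frac1m\sum_{i\in G}w(x_i,y_i)^\top W^{-1}w(x_i,y_i)\le s^2.$$
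By Markov's inequality, the fraction of indices that are not good is at most $(5+4k+s^2)/L^2\le s^{-6}/m_0$.

For a good $i$, the set $Z(x_i)$ contains the point $y_i$, which is within $s^{-2}$ of the root $e(x_i)$. If $i\notin\mathcal A$, the set has diameter at most 1, and so has no point near the other root. This proves 1). If $i\in\mathcal A$, its largest point is near the upper root and its smallest point is near the lower root. This proves 2). □

*Algorithm 2:*

1) Compute $U$ by Procedure 1 and $\mathcal L$ by Procedure 2.
2) Compute $f_y$ for every $y\in\mathcal L$ by Procedure 3.
3) By linear programming, find the linear combination of $v_1,\dots,v_r$ and the $f_y$ that has the least mean absolute error on the observed labels. Return this function, truncated to $[-k,k]$. □

*Theorem 2:* Under A1 and A2, superpositions of $k$ independent units with law $\nu$ are efficiently obliviously learnable w.p.i.

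*Proof:* Use Lemma 1 with $1/s$ in place of $\delta$, and take $2^B\ge2s$. The conclusion of Lemma 6 then holds except with probability $3/s$. For a large $a$, let $y_a$ be the first vector of $\mathcal L$ within $\xi$ of $e_a$, and consider the run of Procedure 3 on $y_a$.

Fix the inputs, the weights, the other hidden units, and the random choices of Procedure 2. All of these are independent of $\varphi_a$. The distribution of $x_i$, for $i$ uniform in $\mathcal A$, is then a function of $\varphi_a$ alone. Extended arbitrarily where it is undefined, it is a kernel. This is why A2 is stated in the d.f. form. By A2, the base learner supplied with the true labels errs on at most a fraction $s^{-4}$ of $\mathcal A$, except with probability $s^{-2}$.

If $|\mathcal A|\ge s^{-4}m$, then Lemma 7 shows that all $m_0$ labels supplied are true, except with probability $s^{-2}$. If $|\mathcal A|<s^{-4}m$, any hypothesis errs on at most $s^{-4}m$ indices of $\mathcal A$. Sum over $a$. Outside a further event of probability $2/s$, for each large $a$, the value $t_{\psi(x_i)}(x_i)$ is within $s^{-2}$ of $e_a(x_i)$ for all but a fraction $2s^{-4}$ of the indices.

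Let $\|\cdot\|_1$ now denote the sample mean of the absolute value. Truncating $e_a$ to $[-s^2,s^2]$ changes it by at most $\|e_a\|^2/s^2=s^{-2}$ in this norm. Therefore
$$\|f_{y_a}-e_a\|_1\le s^{-2}+s^{-2}+2s^2\cdot2s^{-4}=6s^{-2}.$$
Now write
$$g=(\mathrm{Id}-\Pi)g+\sum_a\theta_a\Pi\varphi_a.$$
The first term belongs to $V$. If $a$ is large, its term is within $6s^{-2}$ of $\theta_a\sigma_af_{y_a}$. Otherwise its term has norm at most $s^{-2}$. Some linear combination thus has empirical error at most $6/s$. Allowing for the rounding of the labels, the hypothesis satisfies $\|h-g\|_1\le7/s$.

It remains to pass from the sample to $P$. Condition on the target and the auxiliary units, which are independent of the inputs. The hypothesis $h$ is specified by at most $2k(k+1)$ base hypotheses, each of polynomial length, and by polynomially many real parameters. These parameters are the coefficients of the $v_j$, the entries of the matrices $W^{-1}$, and the coefficients found in step 3.

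For fixed base hypotheses, the inequality $|h(x)-g(x)|>\tau$ is decided by polynomially many arithmetic operations and comparisons. The test uses the parameters, the number $\tau$, and the values at $x$ of a fixed list of functions. A family of sets with $b$ real parameters, whose membership test takes $b'$ such operations, has VC dimension $O(bb')$ [9]. Taking the union over the $2^{\operatorname{poly}(s)}$ choices of base hypotheses, we see that the sets $\{x:|h(x)-g(x)|>\tau\}$ belong to a family of VC dimension $\operatorname{poly}(s)$, independently of $m$.

By the Vapnik–Chervonenkis theorem [19], there is $m=\operatorname{poly}(s)$ such that, except with probability $1/s$, the empirical and true probabilities of all these sets differ by at most $1/(2ks)$. Integrating over $\tau\in[0,2k]$ gives
$$d_P(g,h)\le8/s\le\epsilon.$$
The total probability of failure is at most $6/s\le\delta$, and every step takes time polynomial in $s$. □

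## VI. Concluding Remarks

In the noise-free model of [3], a prior can change the computational complexity of learning. A prior on the weights alone makes sparse polynomials and modular circuits learnable in polynomial time under every kernel. With a prior on the units as well, efficient learnability passes from any concept class to its superpositions, under every distribution that does not depend on the target.

Both results use labels with polynomially many accurate bits, and nothing is claimed for noisy labels. Already for $k=1$, tolerating random sign changes in the labels would amount to learning parities with noise. The exponents in Theorem 2 are large, and no attempt has been made to reduce them. It remains open whether Theorem 2 holds for all kernels. This would follow if, as in Theorem 1, the units could be taken to be arbitrary.
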